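# A sharp transition from local to volume transmission of serotonin, with critical exponents set by fiber geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether serotonin acts near its release site or is broadcast through the tissue is a long-standing question. We study it in the compartmental-reaction diffusion model of Pelz, Janušonis and Handy, posed on an infinite random tissue in dimension $d=2$ or $3$. For every stationary ergodic tissue with square-integrable release and reuptake capacity, we prove that the crossover between the two modes becomes a sharp transition as the extracellular degradation rate $\sigma$ tends to zero. The transition occurs when the ratio $\rho$ of mean release to mean capacity equals one. We then determine the critical behavior of a Poisson network of fractional Brownian fibers with Hurst index $1/d<H<1$. The fibers are assumed to fire independently and to differ in their balance of release and capacity, and to have release rates and capacities with finite moments. The rescaled concentration converges to the solution of an obstacle problem driven by a long-range Gaussian field. In three dimensions its mean diverges like $(1-\rho)^{-(1+H)/(3H-1)}$ at $\sigma=0$ and like $\sigma^{-(1+H)/(4H)}$ at $\rho=1$, whereas periodic arrays have exponents $1$ and $1/2$. We also find the limiting law of the distance traveled by a molecule. Just below threshold at $\sigma=0$, a change in release is felt over a much longer distance than the molecules travel.

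## 1 Introduction

Serotonin is delivered throughout the brain by a meshwork of thin axons. These fibers follow irregular trajectories, which have been modeled as paths of fractional Brownian motion (fBm) [5]. They carry swellings, called varicosities, that release serotonin in pulses and recover it with a saturable transporter. How far the released serotonin acts is still debated. In wired transmission it stays near its source, while in volume transmission it is shared by many cells. There is evidence for both [4].

Pelz, Janušonis and Handy [1] approached this question with a compartmental-reaction diffusion system, in which well-mixed varicosity neighborhoods are coupled by extracellular diffusion. Building on [2], they reduced the planar system with finitely many varicosities to integro-differential equations. Their simulations show reservoirs of serotonin forming as the firing rate grows. They describe the passage from wired to volume transmission as a smooth crossover, and they leave three-dimensional tissue and fBm fibers for future work. The reduction has since been extended to finitely many compartments in three dimensions [3]. In earlier models with randomly switching, non-saturating varicosities, the mean concentration is spatially constant to leading order [6].

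The closest rigorous results on saturation thresholds concern lattice models of mass redistribution. The divisible sandpile has a threshold at density one [7]. For independent initial masses, Bou-Rabee and Panagiotis found its critical growth rate and scaling limit [8]. They also found, up to constants, the near-critical divergence in the related parking model [9]. Those models have no continuing release, no Michaelis–Menten kinetics, and no correlations along fibers.

Here we analyze the PDE–ODE system itself, on an infinite tissue and without an expansion in the compartment size. Let $\rho$ be the ratio of mean release to mean reuptake capacity, and let $\sigma$ be the degradation rate. We obtain three results.

1. **Threshold (Theorem 3.5).** In any stationary ergodic tissue with square-integrable release and capacity, the limit $\sigma\to0$ has a sharp transition at $\rho=1$. For $\rho<1$ the concentration stays finite and is supplied from a finite distance. For $\rho>1$ it grows like $\sigma^{-1}$ and is supplied from distances of order $\sigma^{-1/2}$.

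2. **Critical region (Theorem 3.7).** Consider the Poisson network of fBm fibers of Section 2.2, with $1/d<H<1$ and independent, heterogeneous firing. Near $(\rho,\sigma)=(1,0)$ the concentration has a random scaling limit that depends only on $d$ and $H$. This gives exact asymptotics for the mean concentration and for the law of the distance traveled by a molecule. The exponents differ from those of periodic arrays (Proposition 4.1).

3. **Range of a signal (Theorem 3.9).** In the same network put $\alpha=d-1/H$, and let $\rho\uparrow1$ at $\sigma=0$. Molecules travel distances of order $(1-\rho)^{1/2-2/\alpha}$. A small change in the release of one varicosity is felt at distances of the larger order $(1-\rho)^{-2/\alpha}$.

The exponents are suggested by a heuristic of Imry–Ma type [10]. Averaged over a length $\ell$, the excess of release over capacity fluctuates by $\ell^{-\alpha/2}$. This exceeds the spare capacity $1-\rho$ up to $\ell\approx(1-\rho)^{-2/\alpha}$. Exporting the surplus by diffusion then requires a concentration $\ell^{2-\alpha/2}$. The exponent $2/\alpha$ is the one predicted by Weinrib and Halperin for critical systems with long-range correlated disorder [11]. Setting $\alpha=d$ formally recovers the parking exponents of [9] for $d\le3$.

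Our proofs use Stampacchia's level-set method, correctors from stochastic homogenization [12], and a notion of weak convergence in the spirit of [13, 14].

Section 2 sets up the model, and Section 3 states and proves the main results. Section 4 compares fiber arrangements, and Section 5 discusses implications and limitations. The fluctuation estimates for fBm fibers are derived in Appendix A.

## 2 Model setup

Let $d\in\{2,3\}$. The varicosity neighborhoods are balls $B_j$ of radius $\varepsilon$ whose centers $x_j$ are at least $3\varepsilon$ apart. The ball $B_j$ holds an amount $\mu_j$ of serotonin. It has reuptake capacity $V_j\ge0$ and release rate $\rho q_j(t)\ge0$. With $c=1/|B_j|$ and $n$ the outward normal of $B_j$, the system is

$$
\begin{aligned}
&\partial_tU=D\Delta U-\sigma U\quad\text{outside }\textstyle\bigcup_jB_j,\qquad U=c\mu_j\quad\text{on }\partial B_j,\\
&\frac{d\mu_j}{dt}=\rho q_j(t)-\frac{V_j\mu_j}{K+\mu_j}-\sigma\mu_j+\int_{\partial B_j}D\,\partial_nU\,dS .
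\end{aligned}\tag{2.1}
$$

This is the instant-exchange system of [1, Corollary 3.2], with two adjustments. We impose the boundary condition pointwise rather than on average. We also let degradation act inside the neighborhoods, since they are part of the extracellular space.

Extend $U$ by $c\mu_j$ in $B_j$, and put

$$
v=c\sum_jV_j1_{B_j},\qquad q=c\sum_jq_j1_{B_j},\qquad \kappa=cK,\qquad g(U)=\frac U{\kappa+U}.
$$

Then (2.1) becomes

$$
\partial_tU-D\Delta U+\sigma U+v\,g(U)=\rho q. \tag{2.2}
$$

Equations of this form are always understood weakly, with solutions and test functions that are spatially constant on each $B_j$.

### 2.1 Stationary tissues

We work on a standard probability space with an ergodic, measure-preserving action of space and time shifts. We identify a stationary field $z$ with its value at $(t,x)=(0,0)$. We write $\langle z\rangle$ for its expectation and $\|z\|_p$ for its $L^p$ norm on the probability space. A field is *static* if it does not depend on time.

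A *tissue* is a stationary configuration in which the centers and $v$ are static, $v,q\in L^2$, and

$$
\langle q\rangle=\langle v\rangle=:\bar v>0 .
$$

With this normalization, $\rho>0$ is the ratio of mean release to mean capacity. Periodic arrays with periodic firing are tissues after a uniformly random shift.

Let $\mathcal V$ be the space of stationary $z\in L^2$ with $\nabla z\in L^2$ and $\nabla z=0$ on the balls. Fix a smooth cutoff $\chi$ that equals $1$ on $\{|x|\le\varepsilon\}$ and is supported in $\{|x|<3\varepsilon/2\}$. Set

$$
\phi^0(x)=-\sum_j\chi(x-x_j)(x-x_j),\qquad \hat x=x+\phi^0(x),\qquad \hat\psi(x)=\psi(\hat x).
$$

Since $\hat x=x_j$ on $B_j$, the map $\psi\mapsto\hat\psi$ turns smooth fields into admissible test functions.

### 2.2 Fractional Brownian fibers

Let $W$ be a two-sided fBm in $\mathbb R^d$, whose independent components have variance $|t|^{2H}$. Assume

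$$
1/d<H<1,\qquad\text{so that}\qquad \alpha:=d-1/H\in(0,2).
$$

A fiber is a sequence of varicosities $\gamma_n=x+W(n)$, $n\in\mathbb Z$. It tends to infinity in both directions, by the Borel–Cantelli lemma and $Hd>1$.

As in the construction of random interlacements [15], let $\nu$ be the restriction of $\lambda\,dx\otimes\mathbb P$ to those sequences whose point nearest the origin has index $0$. The unrestricted measure is invariant under re-indexing. Hence, for $F\ge0$,

$$
\int\sum_{n}F(\gamma_{n+\cdot})\,d\nu(\gamma)=\lambda\int_{\mathbb R^d}\mathbb E F(x+W)\,dx. \tag{2.3}
$$

The fibers form a Poisson process with intensity $\nu$. By (2.3), the varicosities have density $\lambda$, and the law of the unindexed fibers is invariant under rigid motions. The process is mixing, because the $\nu$-measure of fibers meeting two balls tends to zero as the balls separate.

Each fiber carries an independent, identically distributed mark $(V,s(\cdot))$, shared by all its varicosities. Here $V\ge0$ is the capacity and $s(t)\ge0$ is the release train, whose law jointly with $V$ is invariant under time shifts. Let $\bar s$ be the long-time average of $s$. We assume that $V$ and $s(0)$ have all moments, and that

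$$
\mathbb Es(0)=\mathbb EV>0,\qquad \mathbb P(\bar s\ne V)>0 .
$$

For example, $V$ may be constant, a fraction of the fibers may be silent, and the rest may emit smooth pulses at periodic or Poisson times.

Varicosities that nearly coincide share a neighborhood. We select a maximal $3\varepsilon$-separated set of varicosities as centers. This is done in rounds: an undecided varicosity is selected if its fresh random label is the smallest among undecided ones within distance $3\varepsilon$, and its neighbors are then excluded. Every varicosity is assigned to its nearest center. Then $V_j$ and $q_j$ are the sums of $V$ and $s$ over the varicosities assigned to $x_j$. We call the result a *fiber tissue*.

The strength of its disorder is

$$
\Sigma^2=\lambda c_H\,\mathbb E(\bar s-V)^2,\qquad c_H=\frac{2^{\alpha/2}\,\Gamma(\alpha/2)}{H(2\pi)^{d/2}} .
$$

### 2.3 Biological parameters

In [1], a varicosity releases $2.5\cdot10^{-20}$ mol per spike and has capacity $2\cdot10^{-20}$ mol/s. Thus $\rho=1$ corresponds to a firing rate of $0.8$ Hz, averaged over all fibers. The main example of [1] has two of five fibers firing at 2 Hz. Repeated throughout a tissue, that pattern lies exactly at the threshold.

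In a well-mixed tissue, the rounding of the threshold is measured by $\sigma\kappa/\bar v$. This is about $0.7$ for the planar default values of [1], which is consistent with the smooth crossover reported there. Our results concern weaker degradation, a parameter that [1] treats as free.

## 3 Main results

### 3.1 The stationary regime and labeled serotonin

For $z\in\mathcal V$ define

$$
\mathcal L(z)=\big\langle D\nabla U\cdot\nabla z+(\sigma U+vg(U)-\rho q)z\big\rangle .
$$

**Lemma 3.1 (Stationary regime).** *For $\sigma>0$, equation (2.2) has a unique stationary solution $U=U_{\rho,\sigma}\in\mathcal V$. It is the increasing limit of the solutions started from zero at time $t_0\to-\infty$. It is nonnegative, nondecreasing in $\rho$, and nonincreasing in $\sigma$. For $z\in\mathcal V$ with $\partial_tz\in L^2$, and for Lipschitz $\beta$,*

$$
\mathcal L(z)=\langle U\partial_tz\rangle,\qquad \mathcal L(\beta(U))=0. \tag{3.1}
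$$

*If $\beta'$ is Lipschitz, and $z$ is spatially constant with $z$ and $\partial_tz$ bounded, then*

$$
\mathcal L(\beta'(U)z)=\langle\beta(U)\partial_tz\rangle. \tag{3.2}
$$

*Proof.* Extend $g$ by zero to negative arguments. The operator $z\mapsto-D\Delta z+\sigma z+vg(z)$ from $\mathcal V$ to $\mathcal V'$ is monotone, continuous, coercive, and of linear growth. For such operators, Lions' theorem [17, Proposition III.4.1] gives a unique solution of the initial value problem in $L^2_{\rm loc}(\mathcal V)$, with time derivative in $L^2_{\rm loc}(\mathcal V')$.

Test the difference of two solutions with its positive part. This shows that solutions preserve order and approach each other in $L^2$ at rate $e^{-\sigma t}$. The same test gives positivity and the monotonicity in $\rho$ and $\sigma$.

The solution started from zero at time $t_0$ therefore increases as $t_0\downarrow-\infty$, and its $L^2$ norm is at most $\rho\|q\|_2/\sigma$. Its limit is a solution. It is stationary because a time shift only changes $t_0$. It belongs to $\mathcal V$ for almost every time, hence for all times.

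Finally, the expectations of $Uz$, of $\beta(U)z$, and of a primitive of $\beta$ evaluated at $U$ do not depend on time. Differentiating them by the chain rule gives (3.1) and (3.2). ∎

Taking $\beta=1$ and $\beta(U)=U$ gives the mass and energy balances

$$
\sigma\langle U\rangle+\langle vg(U)\rangle=\rho\bar v,\qquad
D\|\nabla U\|_2^2+\sigma\|U\|_2^2=\langle(\rho q-v)U\rangle+\kappa\langle vg(U)\rangle. \tag{3.3}
$$

To measure how far serotonin acts, consider the linear equation

$$
\partial_tw-D\Delta w+(\sigma+\Lambda)w=\rho q1_{B_j}. \tag{3.4}
$$

Take its minimal nonnegative solution, obtained by exhausting space-time with bounded cylinders. We use two choices of $\Lambda$.

- For $\Lambda=v/(\kappa+U)$, the solution $G_j$ is the concentration of the molecules that were released in $B_j$.
- For $\Lambda=vg'(U)$, the solution $S_j$ is the linear response of $U$ to a relative change of the release in $B_j$.

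**Lemma 3.2.** *Let $\sigma>0$ and $0\le\rho^-<\rho<\rho^+$, and write $U^\pm=U_{\rho^\pm,\sigma}$. Then $\sum_jG_j=U$, and $S=\sum_jS_j$ satisfies*

$$
\rho\,\frac{U-U^-}{\rho-\rho^-}\le S\le\rho\,\frac{U^+-U}{\rho^+-\rho}. \tag{3.5}
$$

*Both $G_j$ and $S_j$ increase as $\sigma$ decreases.*

*Proof.* The field $U$ solves the equation of $G_j$ with source $\rho q$. By concavity of $g$, the two sides of (3.5) are a subsolution and a supersolution of the equation of $S_j$ with source $\rho q$. Comparison on cylinders gives the upper bounds on both sums. The sums are then solutions, by the local energy inequality.

For the lower bounds, let $w$ be a stationary subsolution of the homogeneous equation with $w_+\in L^2$. Test with $w_+e^{-2\eta|\hat x|}$ for small $\eta$. This shows that $\int w_+^2e^{-2\eta|\hat x|}dx$ decays exponentially in time. Its expectation is constant, so $w_+=0$.

The last claim holds because $\sigma+\Lambda$ decreases with $\sigma$. ∎

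We define $U$, $G_j$ and $S_j$ at $\sigma=0$ as increasing limits, possibly infinite. Whenever the denominators are finite, we define random vectors $X$ and $Y$ by

$$
\mathbb P(X\in\cdot)=\frac{\big\langle\sum_{x_j\in\cdot}G_j(0,0)\big\rangle}{\langle U\rangle},\qquad
\mathbb P(Y\in\cdot)=\frac{\big\langle\sum_{x_j\in\cdot}S_j(0,0)\big\rangle}{\langle S\rangle}.
$$

Thus $|X|$ is the distance of a typical molecule from its source, and $|Y|$ is the range of a signal.

Their characteristic functions can be computed from stationary fields. Let $e(x)=\exp(i(k\cdot x/R+\vartheta))$, where the independent uniform phase $\vartheta$ makes $e$ stationary. For $\sigma>0$, the field $T=\sum_je(x_j)G_j$ satisfies $|T|\le U$ and solves (3.4) with source $\rho q\hat e$.

Since $\Lambda T\in L^2$, the construction of Lemma 3.1 applies to the linear equation with source $\rho q\hat e-\Lambda T$. By the comparison principle just proved, its stationary solution is $T$. So $T\in\mathcal V$, and $T$ may be tested as in Lemma 3.1. In particular,

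$$
\langle T\bar e\rangle=\langle U\rangle\,\mathbb Ee^{ik\cdot X/R},\qquad D\|\nabla T\|_2^2\le\rho\langle qU\rangle. \tag{3.6}
$$

The same holds with $(S_j,S,Y)$ in place of $(G_j,U,X)$, provided $vS\in L^2$.

### 3.2 Effective diffusion and transport distance

Call a bounded static vector field $\phi$ *admissible* if its difference from $\phi^0$ has components in $\mathcal V$. Then $x+\phi(x)$ is constant on each ball. Define the matrix $\mathsf M^\phi$ by $\mathsf M^\phi p=\nabla(p\cdot(x+\phi))$, so that

$$
\nabla[\psi(x+\phi)]=\mathsf M^\phi(\nabla\psi)(x+\phi).
$$

Let $\mathsf M$ be the element of least norm in the $L^2$ closure of these matrices. Minimality gives $\langle\mathsf Mp\cdot\nabla z\rangle=0$ for bounded static $z\in\mathcal V$. By truncation and conditional expectation, this extends to all $z\in\mathcal V$, including fields that depend on $\vartheta$. The effective diffusivity is

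$$
\mathsf D_*=D\langle\mathsf M^{\top}\mathsf M\rangle=D\langle\mathsf M^{\top}\mathsf M^{\phi^0}\rangle\ge DI .
$$

For a fiber tissue, isotropy gives $\mathsf D_*=D_*I$.

**Lemma 3.3 (Averaging).** *Let $w_n$ be bounded in $L^2$.*

*(i) If $\|\nabla w_n\|_2\to0$ and $f\in L^2$ is a static field of the tissue, then $\langle fw_n\rangle-\langle f\rangle\langle w_n\rangle\to0$. If $w_n$ is uniformly bounded, then $f\in L^1$ suffices.*

*(ii) Let $L_n\to\infty$ and $\nabla_n=L_n\nabla$. Suppose $w_n\in\mathcal V$ and $\|\nabla_nw_n\|_2\le C$. Let $\Psi_n$ be stationary vector fields such that $\Psi_n$, $\nabla_n\Psi_n$ and $\nabla_n^2\Psi_n$ are uniformly bounded. Then*

$$
D\langle\mathsf M\Psi_n\cdot\nabla_nw_n\rangle=-\langle w_n\nabla_n\cdot(\mathsf D_*\Psi_n)\rangle+o(1).
$$

*Proof.* By ergodicity, $f-\langle f\rangle$ is the $L^2$ limit of $f-e^{t\Delta}f$ as $t\to\infty$. Each of these fields is the divergence of an $L^2$ field. Integration by parts gives (i), and truncation gives its $L^1$ version.

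For (ii), it suffices to take $\Psi_n=\psi_np$ with $p$ constant. Since $\hat\psi_nw_n\in\mathcal V$, we have $\langle\mathsf Mp\cdot\nabla_n(\hat\psi_nw_n)\rangle=0$. Hence

$$
\langle\psi_n\mathsf Mp\cdot\nabla_nw_n\rangle=-\langle w_n\,\mathsf Mp\cdot\mathsf M^{\phi^0}\nabla_n\psi_n\rangle+O(1/L_n).
$$

Apply (i) to the entries of $\mathsf M^\top\mathsf M^{\phi^0}$ and to the fields $w_n\nabla_n\psi_n$. ∎

The next lemma converts information about the concentration into the law of $X$.

**Lemma 3.4 (Transport distance).** *Let $\sigma_n>0$, $\rho_n\to\rho$ and $A_n\to\infty$. Suppose $u_n=U_{\rho_n,\sigma_n}/A_n$ converges in law to $u$, with $\langle u\rangle>0$. Suppose also that for every $\eta>0$ there are uniformly bounded static fields $\psi_n\ge0$ such that $\limsup\|u_n-\psi_n\|_2\le\eta$ and, uniformly,*

$$
A_n^{i/2}\nabla^i\psi_n\to0\quad(i=1,2,3),\qquad \sigma_nA_n\psi_n\to(\rho-1)\bar v .
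$$

*Then, with $Q=k\cdot\mathsf D_*k$,*

$$
\mathbb Ee^{ik\cdot X/\sqrt{A_n}}\to\frac1{\langle u\rangle}\Big\langle\frac{u}{1+Qu/(\rho\bar v)}\Big\rangle .
$$

*Proof.* Fix $k\neq0$. Take $R=\sqrt{A_n}$, $\nabla_n=R\nabla$ and $T_n=T/A_n$. By (3.6), $T_n$ and $\nabla_nT_n$ are bounded in $L^2$. For static $z\in\mathcal V$,

$$
D\langle\nabla_nT_n\cdot\nabla_nz\rangle+\sigma_nA_n\langle T_nz\rangle+\Big\langle\frac{vT}{\kappa+U}z\Big\rangle=\rho_n\langle q\hat ez\rangle. \tag{3.7}
$$

Put $h_n=(\rho\bar v+Q\psi_n)^{-1}$ and $\zeta_n=\bar e\psi_nh_n$. Choose an admissible $\phi$ with $\|\mathsf M^\phi-\mathsf M\|_2\le\eta$, and take $z=\zeta_n(x+\phi)$.

We evaluate (3.7) up to errors $O(\eta)+o(1)$. The constants in $O(\eta)$ do not depend on $\psi_n$, because $h_n\le1/(\rho\bar v)$ and $|\zeta_n|\le1/Q$. Uniformly, $z=\zeta_n+o(1)$, $\nabla_n\zeta_n=-ik\zeta_n+o(1)$, and $\nabla_n^2\zeta_n=-kk^\top\zeta_n+o(1)$.

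- By Lemma 3.3(ii) with $\Psi_n=\nabla_n\zeta_n$, the first term is $Q\langle T_n\bar e\psi_nh_n\rangle$.
- The second term is $(\rho-1)\bar v\langle T_n\bar eh_n\rangle$. Here $z$ may be replaced by $\zeta_n$ because $\sigma_nA_n\|T_n\|_1\le\rho_n\bar v$.
- In the third term, $|T|/(\kappa+U)\le1$, so the factor $\psi_n$ may be replaced by $u_n$. We have $Tu_n/(\kappa+U)=T_n+O(\kappa/A_n)$. By Lemma 3.3(i), the term is $\bar v\langle T_n\bar eh_n\rangle$.
- On the right, $q$ may be replaced by its time average. Lemma 3.3(i) then gives $\rho\bar v\langle\psi_nh_n\rangle$.

By the choice of $h_n$, the three terms on the left add up to $\langle T_n\bar e\rangle$. Let $n\to\infty$ and then $\eta\to0$, and use (3.6). ∎

### 3.3 The threshold

**Theorem 3.5 (Sharp transition).** *In every tissue, $\sigma U_{\rho,\sigma}\to(\rho-1)_+\bar v$ in $L^2$ as $\sigma\downarrow0$. Moreover:*

*(i) If $\rho<1$, then almost surely $U_{\rho,0}<\infty$ and*

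$$
\lim_{R\to\infty}\ \sup_{\sigma>0}\sum_{|x_j|>R}G_j(0,0)=0 .
$$

*(ii) If $\rho\ge1$, then $U_{\rho,0}=\infty$ almost surely.*

*(iii) If $\rho>1$, then $\sqrt\sigma X$ converges in law as $\sigma\downarrow0$. The limit has characteristic function $\big(1+(1-1/\rho)\,k\cdot\mathsf D_*k\big)^{-1}$.*

*Proof.* Put $w=\sigma U$. The energy balance (3.3) gives

$$
D\sigma^{-1}\|\nabla w\|_2^2+\|w\|_2^2\le\langle(\rho q-v)w\rangle+\sigma\kappa\bar v .
$$

So $w$ is bounded in $L^2$, and each weak limit point $w_*$ is spatially constant. For spatially constant $z$, (3.1) gives $\langle w\partial_tz\rangle=\sigma\mathcal L(z)\to0$. Thus $w_*$ is also static, and hence deterministic.

The mass balance gives $w_*\ge(\rho-1)_+\bar v$. Along the subsequence, the last display gives

$$
w_*^2\le\limsup\|w\|_2^2\le(\rho-1)\bar v\,w_* .
$$

Therefore $w_*=(\rho-1)_+\bar v$, and the convergence is strong. With $g(\infty)=1$, the mass balance now yields

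$$
\langle vg(U_{\rho,0})\rangle=\min(\rho,1)\,\bar v. \tag{3.8}
$$

Next we show that $\mathcal E=\{U_{\rho,0}=\infty\}$ has probability $0$ or $1$. Let $g_h(U)=U/(h+U)$, so that $0\le g_h'\le1/h$ and $|g_h''|\le2g_h'/h$. From $\mathcal L(g_h(U))=0$ we get $D\langle g_h'(U)|\nabla U|^2\rangle\le\rho\bar v$. Together with (3.2) and the mass balance, this gives

$$
\|\nabla g_h(U)\|_2^2\le\frac{\rho\bar v}{Dh},\qquad |\langle g_h(U)\partial_tz\rangle|\le\frac{4\rho\bar v}h\|z\|_\infty
$$

for $z$ as in (3.2). Let $\sigma\downarrow0$ and then $h\to\infty$. We find that $1_{\mathcal E}$ is spatially constant and static, hence deterministic.

By (3.8), $\mathbb P(\mathcal E)<1$ if $\rho<1$, and $\mathbb P(\mathcal E)>0$ if $\rho\ge1$. This proves (ii) and the finiteness in (i). The rest of (i) follows because the $G_j$ increase, as $\sigma\downarrow0$, to limits with finite sum $U_{\rho,0}$.

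For (iii), apply Lemma 3.4 with $A_n=1/\sigma_n$ and $\psi_n=u=(\rho-1)\bar v$. ∎

### 3.4 The critical region of a fiber tissue

Let $\xi$ be the centered Gaussian field on $\mathbb R^d$ with covariance $|y-y'|^{-\alpha}$. It is mixing, since its covariance decays. Write $P_r=e^{r^2\Delta_y}$.

For a function $b$ of the mark, let $f_b$ be the field that spreads a mass $b$ from each varicosity uniformly over its neighborhood. Thus $v=f_V$ and $q=f_{s(0)}$. Put

$$
\xi^b_\ell(y)=\ell^{\alpha/2}\big(f_b(\ell y)-\lambda\mathbb Eb\big),\qquad \ell\ge1 .
$$

**Lemma 3.6 (Fluctuations of the load).** *Suppose $b$ has all moments. As $\ell\to\infty$, $\xi_\ell^b$ converges in law to $(\lambda c_H\mathbb Eb^2)^{1/2}\xi$, jointly against finitely many Schwartz functions. For even $p$, all $\ell\ge1$ and all $r>0$,*

$$
\|f_b\|_p\le C_p\|b\|_p,\qquad\|P_r\xi_\ell^b\|_p\le C_p\|b\|_p\,r^{-\alpha/2}. \tag{3.9}
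$$

The proof is in Appendix A.

For $\zeta=\xi^b_\ell$ we have $\frac d{dr}\langle zP_r\zeta\rangle=-2r\langle\nabla_yz\cdot\nabla_yP_r\zeta\rangle$. By (3.9), $\nabla_yP_r\zeta$ is $O(r^{-1-\alpha/2})$ in every $L^p$. Since $\alpha<2$, we can integrate from $0$ to obtain

$$
|\langle(\zeta-P_r\zeta)z\rangle|\le C_p\,r^{1-\alpha/2}\|\nabla_yz\|_p\qquad(1<p\le2). \tag{3.10}
$$

Let $\mathcal H^1$ be the space of stationary fields $z$ that are functions of $\xi$ and have $z,\nabla z\in L^2$. The same calculation shows that $\langle\xi z\rangle:=\lim_{r\to0}\langle zP_r\xi\rangle$ exists on $\mathcal H^1$ and satisfies (3.10). Define

$$
J(z)=\Big\langle\tfrac12|\nabla z|^2+\tfrac m2z^2+(a-\xi)z\Big\rangle .
$$

Minimizing $J$ over $z\ge0$ is the variational form of the obstacle problem

$$
\min\{u,\,-\Delta u+mu+a-\xi\}=0 .
$$

**Theorem 3.7 (Scaling limit).** *Consider a fiber tissue. Let $\ell_n\to\infty$, $\rho_n>0$ and $\sigma_n\ge0$ satisfy*

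$$
a_n:=\frac{\bar v(1-\rho_n)\ell_n^{\alpha/2}}{\Sigma}\to a,\qquad m_n:=\frac{\sigma_n\ell_n^2}{D_*}\to m .
$$

*Assume that either $m>0$ and $a\in\mathbb R$, or $m=0$ and $a>0$. Put*

$$
A_n=\frac{\Sigma\,\ell_n^{2-\alpha/2}}{D_*},\qquad R_n=\Big(\frac{D_*A_n}{\bar v}\Big)^{1/2}.
$$

*(i) $J$ has a unique nonnegative minimizer $u=u_{a,m}\in\mathcal H^1$. It is not constant, and it has all moments.*

*(ii) The fields $U_{\rho_n,\sigma_n}(t,\ell_ny)/A_n$ converge to the static field $u(y)$, in finite-dimensional distributions and with all moments.*

*(iii) $X/R_n$ converges in law, and*

$$
\mathbb Ee^{ik\cdot X/R_n}\to\frac1{\langle u\rangle}\Big\langle\frac u{1+|k|^2u}\Big\rangle .
$$

*Proof.* Choose the units of time and amount so that $D_*=\Sigma=1$. We may assume $\sigma_n>0$. Indeed, the bounds of Step 1 are uniform for small $\sigma$, so by monotone convergence a term with $\sigma_n=0$ can be replaced by one with sufficiently small $\sigma_n>0$.

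Write $\ell=\ell_n$, $y=x/\ell$, $\nabla_n=\ell\nabla$ and $u_n=U/A_n$. Set

$$
\xi_n=\xi_\ell^{\rho_n\bar s-V},\qquad\tilde\xi_n=\rho_n\xi_\ell^{s(0)-\bar s},\qquad\omega_n=\frac{\ell^{\alpha/2}\kappa v}{\kappa+U}.
$$

The field $\xi_n$ is static. Since $\rho_n\to1$, it converges in law to $\xi$. The field $\tilde\xi_n$ contains the pulses, and $\omega_n$ is the unused capacity. By substitution,

$$
\ell^{\alpha/2}\mathcal L(z)=\big\langle D\nabla_nu_n\cdot\nabla_nz+(m_nu_n+a_n-\xi_n-\tilde\xi_n-\omega_n)z\big\rangle, \tag{3.11}
$$

and

$$
0\le\omega_nu_n\le\kappa\,\ell^{\alpha-2}v. \tag{3.12}
$$

*Step 1: moment bounds.* Choose $h_0\ge1$ and $c_0>0$ with $a_n+m_nh_0\ge c_0$ for all large $n$. For $h\ge h_0$, let $\pi(h)=\mathbb P(u_n>h)$ and $z=\min((u_n-h)_+,h)$. For $1<p<2$,

$$
\|z\|_p\le h\,\pi(h)^{1/p},\qquad\|\nabla_nz\|_p\le\|\nabla_nz\|_2\,\pi(h)^{1/p-1/2}.
$$

Since $\mathcal L(z)=0$, estimates (3.9)–(3.12) give, for every $r>0$,

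$$
D\|\nabla_nz\|_2^2+c_0h\,\pi(2h)\le C_p(r^{-\alpha/2}h+1)\,\pi(h)^{1/p}+C_pr^{1-\alpha/2}\|\nabla_nz\|_2\,\pi(h)^{1/p-1/2}.
$$

Apply Young's inequality and take $r=h^{2/(4-\alpha)}$. With $\theta=\alpha/(4-\alpha)\in(0,1)$, we obtain

$$
\pi(2h)\le C_p\,h^{-\theta}\,\pi(h)^{2/p-1}.
$$

Suppose $\pi(h)\le Ch^{-N}$ uniformly in $n$. Taking $p$ close to $1$ improves this to $\pi(h)\le C'h^{-N-\theta/2}$. Starting from $N=0$, we conclude that every moment of $u_n$ is bounded.

Taking $z=u_n$ in (3.11) now gives $\|\nabla_nu_n\|_2^2\le C+C\|\nabla_nu_n\|_2$. So $\|\nabla_nu_n\|_2$ is bounded as well.

*Step 2: the pulses average out.* We claim that $\langle\tilde\xi_nu_n\rangle\to0$. For $\tau>0$ put

$$
b_\tau=\frac1\tau\int_0^\tau(s(t)-\bar s)\,dt,\qquad I_\tau=\int_0^\tau\Big(1-\frac t\tau\Big)(s(t)-\bar s)\,dt .
$$

Then $s(0)-\bar s=b_\tau-\partial_tI_\tau$. By the ergodic theorem, $\|b_\tau\|_2\to0$ as $\tau\to\infty$. With $\psi=P_r\xi_\ell^{I_\tau}$, estimates (3.9) and (3.10) give

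$$
|\langle\tilde\xi_nu_n\rangle|\le Cr^{1-\alpha/2}+Cr^{-\alpha/2}\|b_\tau\|_2+C|\langle u_n\partial_t\psi\rangle| .
$$

Fix $r$ and $\tau$. All $y$-derivatives of $\psi$ and $\partial_t\psi$ are bounded in $L^2$, uniformly in $n$. By Sobolev embedding, so are their suprema over unit balls in $y$. Hence

$$
\|\hat\psi\|_2+\|\nabla_n\hat\psi\|_2\le C,\qquad\|\partial_t\hat\psi-\partial_t\psi\|_2\le C/\ell .
$$

By (3.1), $\ell^2\langle u_n\partial_t\hat\psi\rangle=\ell^{\alpha/2}\mathcal L(\hat\psi)=O(\ell^{\alpha/2})$. Thus $\langle u_n\partial_t\psi\rangle\to0$. Letting $n\to\infty$, then $\tau\to\infty$, then $r\to0$ proves the claim.

Define on $\mathcal V$ the convex functional

$$
J_n(z)=\Big\langle\tfrac D2|\nabla_nz|^2+\tfrac{m_n}2z^2+(a_n-\xi_n)z\Big\rangle .
$$

For static $z\ge0$ in $\mathcal V$, we have $\mathcal L(u_n-z)=0$ and $\langle\tilde\xi_nz\rangle=0$. Convexity, (3.11) and (3.12) give

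$$
J_n(u_n)-J_n(z)\le\langle(\tilde\xi_n+\omega_n)(u_n-z)\rangle\le\langle\tilde\xi_nu_n\rangle+\kappa\bar v\,\ell^{\alpha-2}. \tag{3.13}
$$

The right side tends to zero and does not depend on $z$.

*Step 3: limits of the energy.* Let $\mathcal F$ be the class of bounded continuous functions of finitely many variables $\xi(\varphi)$, with $\varphi$ Schwartz. Regard them as stationary fields. Let $\mathcal C$ be the span of their convolutions with Schwartz functions.

The class $\mathcal C$ is closed under differentiation and dense in $\mathcal H^1$. Its nonnegative elements are dense in the nonnegative cone. To see this, approximate $z$ by $P_rz$, and then approximate $z$ in $L^2$ by an element of $\mathcal F$.

For $\Psi\in\mathcal C$, let $\Psi_n$ be the same functional evaluated at $\xi_n$. It is static, and each of its $y$-derivatives is uniformly bounded. Finitely many values of such fields converge in law, jointly with $\xi_n$, because their mixed moments converge by Fubini's theorem and dominated convergence.

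Write $w_n\rightharpoonup w$ if $w_n$ is bounded in $L^2$, $w\in L^2$ is a function of $\xi$, and

$$
\langle w_nF(\xi_n)\rangle\to\langle wF(\xi)\rangle\qquad\text{for all }F\in\mathcal F .
$$

By a diagonal argument and the Riesz theorem, every bounded sequence has a subsequence that converges in this sense. The limit preserves nonnegativity, and $\|w\|_2\le\liminf\|w_n\|_2$. Fubini's theorem gives $\langle w_n\Psi_n\rangle\to\langle w\Psi\rangle$. Truncation and (3.9) give $\langle w_nP_r\xi_n\rangle\to\langle wP_r\xi\rangle$.

We first prove a lower bound. If $w_n\in\mathcal V$, $\|\nabla_nw_n\|_2\le C$ and $w_n\rightharpoonup w$, then

$$
w\in\mathcal H^1\quad\text{and}\quad\liminf J_n(w_n)\ge J(w). \tag{3.14}
$$

For $\Psi\in\mathcal C^d$, the inequality $|\nabla_nw_n|^2\ge2\mathsf M\Psi_n\cdot\nabla_nw_n-|\mathsf M\Psi_n|^2$ and Lemma 3.3 yield

$$
\liminf D\|\nabla_nw_n\|_2^2\ge-2\langle w\nabla\cdot\Psi\rangle-\|\Psi\|_2^2 .
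$$

Taking the supremum over $\Psi$ shows that $w\in\mathcal H^1$ and that the lower limit is at least $\|\nabla w\|_2^2$. Moreover, $\langle\xi_nw_n\rangle\to\langle\xi w\rangle$ by (3.10). This proves (3.14).

For the upper bound, take $0\le\Psi\in\mathcal C$ and an admissible $\phi$. Then $z_n=\Psi_n(x+\phi)$ is a nonnegative static element of $\mathcal V$. Uniformly,

$$
z_n=\Psi_n+o(1),\qquad \nabla_nz_n=\mathsf M^\phi(\nabla_n\Psi_n+o(1)).
$$

Lemma 3.3(i) and (3.10) give

$$
\lim J_n(z_n)=J(\Psi)+\tfrac12\Big\langle\nabla\Psi\cdot\big(D\langle(\mathsf M^\phi)^\top\mathsf M^\phi\rangle-I\big)\nabla\Psi\Big\rangle. \tag{3.15}
$$

The last term tends to zero as $\mathsf M^\phi\to\mathsf M$.

*Step 4: convergence.* The functional $J$ is continuous on $\mathcal H^1$. So (3.13) and (3.15) give $\limsup J_n(u_n)\le\inf_{z\ge0}J(z)$. By (3.14), every weak limit point of $u_n$ is a minimizer.

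If $m>0$, the minimizer is unique by strict convexity. If $m=0$, two minimizers have the same gradient, so by ergodicity they differ by a constant. That constant is zero because $a>0$. Thus $u_n\rightharpoonup u$ and $J_n(u_n)\to J(u)$.

Choose $0\le\Psi^i\in\mathcal C$ with $\Psi^i\to u$ in $\mathcal H^1$. A diagonal choice in (3.15) gives nonnegative $z_n\in\mathcal V$ with $\|z_n\|_2+\|\nabla_nz_n\|_2\le C$ and

$$
J_n(z_n)\to J(u),\qquad\|z_n-\Psi^i_n\|_2\to\|u-\Psi^i\|_2\quad\text{for each }i .
$$

Now

$$
J_n(u_n\vee z_n)+J_n(u_n\wedge z_n)=J_n(u_n)+J_n(z_n)\to2J(u).
$$

By (3.14) and uniqueness, both $u_n\vee z_n$ and $u_n\wedge z_n$ converge weakly to $u$. Subtracting their means gives $\langle|u_n-z_n|\rangle\to0$. By Step 1, $u_n^2$ is uniformly integrable. It follows that

$$
\limsup_n\|u_n-\Psi_n^i\|_2\le\|u-\Psi^i\|_2. \tag{3.16}
$$

The fields $\Psi^i_n$ are static and converge in finite-dimensional distributions. Together with Step 1, this proves (ii) and the finiteness of all moments of $u$.

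*Step 5: nondegeneracy and transport.* Suppose $u$ were constant. Minimality would give $\langle\xi z\rangle\le(a+mu)\langle z\rangle$ for all $z\ge0$ in $\mathcal H^1$. For $z=\exp(NP_1\xi)$, Gaussian integration by parts gives

$$
\langle\xi z\rangle=N\,\|P_{1/\sqrt2}\,\xi\|_2^2\,\langle z\rangle .
$$

This is a contradiction for large $N$. So $u$ is not constant, and in particular $\langle u\rangle>0$.

Finally, $\sqrt{A_n}=o(\ell)$ and $\sigma_nA_n\to0$. By (3.16), Lemma 3.4 applies with $\rho=1$ and $\psi_n=\Psi^i_n$. This gives (iii). ∎

Write $\Phi(a,m)=\langle u_{a,m}\rangle$. This function depends only on $d$ and $H$, and it is positive and finite. Choosing $\ell_n$ so that $a_n=1$ or $m_n=1$ gives the critical exponents.

**Corollary 3.8 (Critical exponents).** *In a fiber tissue,*

$$
\langle U_{\rho,0}\rangle\sim\Phi(1,0)\,\frac\Sigma{D_*}\Big(\frac{\Sigma}{\bar v(1-\rho)}\Big)^{4/\alpha-1}\quad(\rho\uparrow1),
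$$

$$
\langle U_{1,\sigma}\rangle\sim\Phi(0,1)\,\frac\Sigma{D_*}\Big(\frac{D_*}{\sigma}\Big)^{1-\alpha/4}\quad(\sigma\downarrow0).
$$

### 3.5 The range of a signal

Molecules travel a distance $R_n\asymp\ell_n^{1-\alpha/4}$, which is much smaller than the size $\ell_n$ of a reservoir. A perturbation can travel further. Extra molecules occupy transporters, which spares other molecules, and these in turn occupy transporters further away.

**Theorem 3.9 (Signals travel further than molecules).** *In a fiber tissue, let $\rho\uparrow1$ and put $\ell=\big(\Sigma/(\bar v(1-\rho))\big)^{2/\alpha}$. Let $\sigma\ge0$ satisfy $\sigma\ell^2\to0$. Then*

$$
\langle S\rangle\sim\Big(\frac4\alpha-1\Big)\frac{\langle U\rangle}{1-\rho},\qquad
\lim_{\eta\to0}\ \liminf_{\rho\uparrow1}\ \mathbb P\big(\eta\ell\le|Y|\le\ell/\eta\big)=1 .
$$

*Proof.* Work along a sequence, with the notation and reductions of the previous proof. Here $(a,m)=(1,0)$.

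Take $\rho^\pm=\rho\pm h(1-\rho)$ in (3.5), with $0<h<1$. These loads correspond to $a=1\mp h$. Corollary 3.8 and Theorem 3.7 give $\Phi(a,0)=a^{1-4/\alpha}\Phi(1,0)$. Applying Theorem 3.7 to (3.5) and letting $h\to0$ gives the asymptotics of $\langle S\rangle$.

In particular, $\tilde S=S/\ell^2$ has a mean bounded away from zero. Taking $h=1/2$ also gives $\tilde S\le Cu_n^+$, where $u_n^+=U^+/A_n$ converges to $u_{1/2,0}$ and has bounded moments.

Let $\tilde T=\ell^{-2}\sum_je(x_j)S_j$, with $R=\ell$ in the definition of $e$. By (3.6),

$$
\|\nabla_n\tilde T\|_2+\|\nabla_n\tilde S\|_2\le C,\qquad\langle\tilde T\bar e\rangle=\langle\tilde S\rangle\,\mathbb Ee^{ik\cdot Y/\ell},
$$

with $C$ independent of $k$. Since $\nabla_n\bar e=-ik\bar e$, integration by parts gives $|\mathbb Ee^{ik\cdot Y/\ell}|\le C/|k|$. Average over a centered Gaussian $k$ with covariance $\eta^{-2}I$. This yields $\mathbb P(|Y|\le\eta\ell)\le C\eta$.

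For the upper bound, let $|k|\le1$ and $E=\tilde T-\hat e\tilde S$. Test the equation of $\tilde T$ with $\bar E$ and that of $\tilde S$ with $\hat e\bar E$, subtract, and take real parts. The sources cancel, the time derivative contributes zero, and the absorption term is nonnegative. What remains is

$$
\|\nabla_nE\|_2^2\le\mathrm{Re}\big\langle\bar E\,\nabla_n\tilde S\cdot\nabla_n\hat e-\tilde S\,\nabla_n\hat e\cdot\nabla_n\bar E\big\rangle\le C|k| .
$$

We also have $|E|\le2\tilde S\le Cu_n^+$. For any points $y_1,\dots,y_N$, it follows that

$$
\langle|E|\rangle\le C\big\langle\min_iu_n^+(y_i)\big\rangle+C|k|^{1/2}\sum_i|y_i| .
$$

The first term converges to $C\langle\min_iu_{1/2,0}(y_i)\rangle$. The essential infimum of $u_{1/2,0}$ is zero, since otherwise subtracting a constant would lower $J$. By mixing, this limit can be made arbitrarily small by the choice of the points.

Finally, $\langle\tilde S\rangle\,|1-\mathbb Ee^{ik\cdot Y/\ell}|\le\langle|E|\rangle+o(1)$. So the characteristic functions of $Y/\ell$ are asymptotically equicontinuous at $k=0$, and $Y/\ell$ is tight. ∎

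## 4 Comparison of varicosity arrangements

The exponents above come from the correlations that fibers carry. Call a tissue *locally balanced* if

$$
v-\bar v=\nabla\cdot\mathbf j_1,\qquad q-\bar v=\nabla\cdot\mathbf j_2+\partial_t\Theta,
$$

where $\mathbf j_1,\mathbf j_2\in L^2$ are stationary and $\Theta$ is stationary, bounded and spatially constant.

Periodic arrays with periodic firing are locally balanced. So are three-dimensional tissues in which $v$ and $q$ have integrable spatial covariances, because $|k|^{-2}$ is locally integrable. Independently placed and independently marked varicosities in $\mathbb R^3$ are a further example, since pooling them changes $v$ and $q$ only by divergences of $L^2$ fields.

**Proposition 4.1 (Mean-field exponents).** *In a locally balanced tissue there is a constant $C$ such that, for $0<\rho\le1$ and $\sigma>0$,*

$$
C^{-1}\le\big(\kappa+\langle U\rangle\big)\big(\sigma\langle U\rangle+(1-\rho)\bar v\big)\le C .
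$$

*Hence $\langle U_{\rho,0}\rangle\asymp(1-\rho)^{-1}$ as $\rho\uparrow1$, and $\langle U_{1,\sigma}\rangle\asymp\sigma^{-1/2}$ as $\sigma\downarrow0$.*

*Proof.* By the mass balance, the second factor equals $\kappa\langle v/(\kappa+U)\rangle$. This is at most $\bar v$. By the Cauchy–Schwarz inequality, it is at least $\kappa\langle\sqrt v\rangle^2/(\kappa+\langle U\rangle)$, which gives the lower bound.

By (3.1) and the mass balance, $|\langle U\partial_t\Theta\rangle|\le2\bar v\|\Theta\|_\infty$. The energy balance then gives

$$
D\|\nabla U\|_2^2+\sigma\|U\|_2^2+(1-\rho)\bar v\langle U\rangle\le C\|\nabla U\|_2+C .
$$

So $\sigma\langle U\rangle^2+(1-\rho)\bar v\langle U\rangle\le C$, which gives the upper bound. ∎

The table collects the three-dimensional exponents. The value $H=0.8$ is the one used for serotonergic fibers in [5]. A dash marks an exponent that we do not determine.

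| Quantity | Power of | Locally balanced | fBm fibers | $H=0.8$ |
|---|---|---|---|---|
| Mean concentration, $\sigma=0$ | $(1-\rho)^{-1}$ | $1$ | $\frac{1+H}{3H-1}$ | $9/7$ |
| Mean concentration, $\rho=1$ | $\sigma^{-1}$ | $1/2$ | $\frac{1+H}{4H}$ | $9/16$ |
| Distance traveled by a molecule, $\sigma=0$ | $(1-\rho)^{-1}$ | – | $\frac{1+H}{2(3H-1)}$ | $9/14$ |
| Range of a signal, $\sigma=0$ | $(1-\rho)^{-1}$ | – | $\frac{2H}{3H-1}$ | $8/7$ |
| Gain $\langle S\rangle$, $\sigma=0$ | $(1-\rho)^{-1}$ | – | $\frac{4H}{3H-1}$ | $16/7$ |

## 5 Discussion

For fixed $\sigma>0$ the stationary regime is unique, in agreement with the absence of a bifurcation in [1]. The crossover seen there is the rounded form of a phase transition, which becomes sharp in an infinite tissue as degradation vanishes. This gives a definition of local and volume transmission that needs no concentration cutoff. Here "local" means of finite range, which is weaker than confinement to a single synapse.

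The location of the threshold depends only on mean release and mean capacity. The behavior near it depends on geometry. With fBm fibers, the reservoir is a static random landscape whose spatial fluctuations are comparable to its mean. The fine structure of the spike trains leaves no trace in the limit, and the neighborhoods enter only through $D_*$. Regular grids underestimate the near-critical concentration by a diverging factor.

The limit also does not contain $K$. Within the model, a competitive reuptake inhibitor, which raises $K$, has no leading-order effect on the near-critical reservoir of a fiber tissue. By contrast, the well-mixed concentration $\kappa\rho/(1-\rho)$ is proportional to $K$.

These statements are asymptotic. The error in (3.13) contains the term $\kappa\bar v\,\ell^{\alpha-2}$, which decays slowly when $H$ is close to one. The limiting exponents may therefore be hard to observe directly. We have not computed $\Phi$ in closed form. The critical behavior of straight random fibers in three dimensions, where $\alpha=2$, is not treated. Nor is that of fBm networks with synchronized firing or with feedback of serotonin on release.

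## Appendix A Derivation of the fluctuation estimates

We prove Lemma 3.6. For bounded integrable $\varphi$ and $\ell\ge1$, let

$$
Z_\ell(\varphi)=\sum_\gamma b_\gamma\sum_n\varphi(\gamma_n/\ell).
$$

The $N$th cumulant of this Poisson sum is $\mathbb Eb^N\int\big(\sum_n\varphi(\gamma_n/\ell)\big)^Nd\nu$. Its mean is $\lambda\,\mathbb Eb\,\ell^d\int\varphi$.

*Cumulant bounds.* In the Mandelbrot–Van Ness representation [16], $W$ is a moving average of a two-sided Brownian motion. Given that motion up to time $n\ge0$, the vector $W(n+i)$ is Gaussian with covariance a constant multiple of $i^{2H}I$. The conditional expectation of $\sum_{i\ge0}|\varphi((x+W(n+i))/\ell)|$ is therefore at most

$$
\|\varphi\|_\infty+\sum_{i\ge1}\min\big(\|\varphi\|_\infty,\ C\|\varphi\|_{L^1}\ell^di^{-Hd}\big)\le C_\varphi\,\ell^{1/H}.
$$

Order the $N$ indices in the cumulant and apply (2.3) at the smallest. Then sum over the others, starting from the largest. This bounds the $N$th cumulant by $C\,\mathbb E|b|^N\ell^{d+(N-1)/H}$.

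For $N\ge2$, the $N$th cumulant of $\ell^{\alpha/2-d}Z_\ell(\varphi)$ is thus at most

$$
C\,\mathbb E|b|^N\,\ell^{\alpha(1-N/2)}
$$

in absolute value. Hence the centered variable has $L^p$ norm at most $C_{p,\varphi}\|b\|_p$ for even $p$. Its cumulants of order three and higher tend to zero.

*Variance.* Let $\varphi$ be Schwartz, and put $\Upsilon(y)=\int\varphi(y')\varphi(y'+y)\,dy'$. By (2.3) and self-similarity, the variance of $\ell^{\alpha/2-d}Z_\ell(\varphi)$ is

$$
\lambda\,\mathbb Eb^2\,\ell^{-1/H}\sum_{n\in\mathbb Z}\mathbb E\,\Upsilon\big(W(n\ell^{-1/H})\big).
$$

The function $t\mapsto\mathbb E\Upsilon(W(t))$ is continuous and is $O(\min(1,|t|^{-Hd}))$. So this Riemann sum converges to

$$
\lambda\,\mathbb Eb^2\int_{\mathbb R}\mathbb E\,\Upsilon(W(t))\,dt=\lambda c_H\,\mathbb Eb^2\int\Upsilon(y)\,|y|^{-\alpha}\,dy .
$$

Here we used

$$
\int_{\mathbb R}(2\pi|t|^{2H})^{-d/2}e^{-|y|^2/(2|t|^{2H})}\,dt=c_H|y|^{-\alpha}.
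$$

This proves the Gaussian limit for the point masses. Joint convergence follows by linearity in $\varphi$.

*Pooling.* Passing from the point masses to $f_b$ moves each mass by at most $4\varepsilon$. Put $\varphi^*(y)=\sup_{|y'-y|\le4\varepsilon}|\nabla\varphi(y')|$. Then

$$
\Big|\int\varphi(y)f_b(\ell y)\,dy-\ell^{-d}Z_\ell(\varphi)\Big|\le4\varepsilon\,\ell^{-d-1}\sum_\gamma|b_\gamma|\sum_n\varphi^*(\gamma_n/\ell).
$$

By the cumulant bounds, the right side has $L^p$ norm $O(\|b\|_p/\ell)$. This shows that $\langle f_b\rangle=\lambda\mathbb Eb$. The error remains negligible after multiplication by $\ell^{\alpha/2}$, because $\alpha<2$. So the Gaussian limit and the moment bounds hold for $\xi^b_\ell(\varphi)$.

Next, $|f_b(0)|$ is at most $c$ times the sum of $|b_\gamma|$ over the varicosities within distance $4\varepsilon$ of the origin. The cumulant bounds with $\ell=1$ give the first estimate in (3.9).

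For the second estimate, suppose first that $r\ell\ge1$. Then $P_r\xi_\ell^b(0)=r^{-\alpha/2}\xi^b_{r\ell}(\varphi)$, where $\varphi$ is the kernel of $P_1$, and the moment bound applies. If $r\ell<1$, then

$$
\|P_r\xi^b_\ell\|_p\le2\ell^{\alpha/2}\|f_b\|_p\le C_p\|b\|_p\,r^{-\alpha/2}.\qquad∎
$$
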